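# Deep vs. Deeper Sum-Product Networks: A Strongly Exponential Gap at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many units a sum-product network with positive weights needs when its depth is reduced. Delalleau and Bengio gave networks of $U$ units that require $2^{\Omega(\sqrt U)}$ units when rewritten with one hidden layer. Later separations between $\Delta+1$ and $\Delta$ layers of products have the form $\exp(U^{O(1/\Delta)})$, and disappear at logarithmic depth. We construct networks of $U$ units and any product depth $L$ that require $2^{\Omega(U/\Delta)}$ units at every product depth $\Delta<L$. The bound also holds for approximation within any constant factor, and for inputs restricted to six values. General upper bounds show that the exponent $U/\Delta$ is optimal, both for removing one layer exactly and for approximation at any depth. A single layer can therefore give a superpolynomial saving at every depth $\Delta=o(U/\log U)$.

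## 1 Introduction and prior work

Choosing an architecture for a learning task involves choosing its depth, and one would like to know what is lost when the depth is too small. Comparing a deep network to a network with one hidden layer answers only part of this question. The competitor may itself have many layers, and the issue is then whether one more layer can still make a representation much smaller.

Sum-product networks, introduced by Poon and Domingos [17], are a convenient setting for this question because every unit computes a polynomial. Delalleau and Bengio [5] studied two families of such networks. Their family $\mathcal F$ has $N$ inputs, $N-1$ binary units and depth $O(\log N)$, and requires $2^{\sqrt N-1}$ units in a positively weighted network with one hidden layer. Their family $\mathcal G$ has $O(i)$ densely connected layers of width $n$, and requires $(n-1)^i$ hidden units. They asked whether such gaps survive approximation, or restriction to discrete inputs.

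Networks with a single layer of products are now better understood. Martens and Medabalimi [16] proved bounds of order $2^{N/2}$ for decomposable networks on binary inputs, including approximate versions. Cohen *et al.* [3] obtained exponential bounds for almost all weights of a tree-shaped architecture, and Kayal *et al.* [13] separated two product layers from one in multilinear circuits.

The known gaps shrink quickly when the competitor is allowed $\Delta$ layers of products. Raz and Yehudayoff [18] separated consecutive depths of multilinear circuits by a quasipolynomial factor, which Chillara *et al.* [2] raised to $\exp(N^{\Omega(1/\Delta)})$. For positive weights, Bhargav *et al.* [1] proved a depth hierarchy using homomorphism polynomials. Trade-offs are also known for generalizations of $\mathcal F$ [8] and for iterated matrix products [6]. Limaye *et al.* [15] proved a superpolynomial hierarchy at constant depth with arbitrary weights. These results concern polynomials of low degree, whose depth can be reduced fairly cheaply. For instance, every syntactically multilinear circuit of polynomial size can be brought to product depth $\Delta$ at size $\exp(O(\Delta N^{1/\Delta}\log N))$ [14].

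Two results in other models are also relevant. De Rezende *et al.* [4] gave a stretched-exponential separation between monotone Boolean circuits of depths $\log^i N$ and $O(\log^{i-1}N)$. It carries over to positive sum-product networks, but the two depths are far apart. Safran [19] recently separated all fixed consecutive depths of ReLU networks exponentially.

The model of [5] does not require multilinearity, and we show that depth is much more valuable in it than the bounds above suggest. We give networks of $U$ units for which every smaller product depth $\Delta$ requires $2^{\Omega(U/\Delta)}$ units. For $\Delta=1$ this order of growth was known. To our knowledge it is new for every $\Delta\ge2$, and no superpolynomial separation between consecutive depths was known beyond logarithmic depth.

The proof follows Jerrum and Snir [12] in using the absence of cancellation to limit the number of monomials that one product unit can help to build. Our treatment of approximation uses the familiar passage to Newton polytopes, for which Hrubeš and Yehudayoff [11] have shown that high degree gives positive circuits extra power. The construction combines an error-correcting code with a folding map, similar in spirit to the one used by Telgarsky [22].

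Our lower bounds require positive weights, as does Corollary 1 of [5]. They do not replace the results of [2, 15, 18] on networks with subtraction.

After fixing the model, we analyze a densely connected family $\mathcal H$, which gives the main result. We then build a subfamily $\mathcal B$ from binary units, which can be compared directly with $\mathcal F$. Each lower bound is followed by a general upper bound.

## 2 Sum-product networks

**Definition 1.** *A sum-product network is a directed acyclic graph with one output node. Its sources are input variables or positive constants. Each other node, called a unit, either multiplies its inputs or adds them with strictly positive weights. The size of the network is its number of units.*

As in [5], a product unit may have several connections from the same node, and so may raise it to a power. Our lower bounds allow any number of such connections, any fan-in, and connections that skip layers. They do not assume decomposability.

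**Definition 2.** *The product depth of a node is the largest number of product units on a path ending at that node, the node itself included. The product depth of a network is that of its output.*

A network with one hidden layer has product depth at most one, once consecutive products are merged.

**Definition 3.** *A function $h$ of $N$ variables approximates $f$ within a constant factor if there is a finite $C$ such that $f/C\le h\le Cf$ on $(0,1]^N$.*

The constant $C$ may depend arbitrarily on $N$, $f$ and $h$.

## 3 The family $\mathcal H$

### 3.1 Definition

Networks in $\mathcal H$ repeat the same stage many times. The connections in a stage are given by a matrix that sends sparse vectors to vectors that are far from constant.

**Definition 4.** *Let $w$ be a positive integer. An $n\times n$ integer matrix $A$ is $w$-spreading if it is invertible over $\mathbb Q$ and, for every nonzero row vector $\delta\in\mathbb Z^n$ with fewer than $2w$ nonzero entries, $\delta A$ differs from every constant vector in at least $2w$ entries.*

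In particular $n\ge2w$. Fix such a matrix with $w\ge4$, an integer $K\ge\max_{a,b}|A_{ab}|$, and an integer $L\ge2$. Rows and columns of $A$ are indexed by $1,\dots,n$, and we put $A_{a0}=0$.

The input variables are $y_0,\dots,y_n$, together with $x_{l,0}$, $x^+_{l,a}$ and $x^-_{l,a}$ for $1\le l\le L$ and $1\le a\le n$. Starting from $g_{0,b}=y_b$, define

$$
g_{l,0}=x_{l,0}\prod_{b=0}^n g_{l-1,b}^{K},\qquad
g_{l,a}=x^+_{l,a}\prod_{b=0}^n g_{l-1,b}^{K+A_{ab}}+x^-_{l,a}\prod_{b=0}^n g_{l-1,b}^{K-A_{ab}}. \tag{1}
$$

The family $\mathcal H$ consists of the functions $f=g_{L,0}$. The other units of the last stage are discarded, and their variables remain as dummy inputs. The network has $N=(2n+1)L+n+1$ inputs, product depth $L$, and size

$$U=(3n+1)(L-1)+1.$$

All its sums have two inputs and unit weights.

### 3.2 Theoretical results

Our main result is Corollary 1. Its proof has four steps.

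1. Assign vector-valued degrees to the variables so that $f$ is homogeneous. Every unit of a network computing $f$ then has a well-defined degree (Lemma 2).
2. Choose one term of each sum in (1) at random. Given these choices, a degree determines an exponent vector at every level. Show that if two consecutive exponent vectors are sparse, all the choices used above them are forced (Lemmas 3 and 4).
3. Deduce that a product unit is very unlikely to raise by much the lowest level at which this happens, and take a union bound over the product units (Lemma 5 and Proposition 1).
4. Reduce approximate and discrete computation to the homogeneous case (Lemma 6).

We first check that spreading matrices exist. Part (a) below is the Gilbert–Varshamov argument, and part (b) gives an explicit example.

**Lemma 1.** *(a) For $n\ge100$ there is an $\lfloor n/20\rfloor$-spreading matrix with entries in $\{0,1\}$.*

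*(b) Let $n\ge4$, let $p>2n$ be prime, and let $A_{ab}\in\{1,\dots,p-1\}$ be the inverse of $a+b$ modulo $p$. Then $A$ is $\lfloor n/4\rfloor$-spreading.*

*Proof.* The condition on $\delta$ is invariant under scaling, so we may assume that its entries have greatest common divisor one.

(a) Put $w=\lfloor n/20\rfloor$ and choose $A$ uniformly. It is invertible modulo 2 with probability greater than $1/4$. The number $V$ of binary vectors of weight less than $2w$ is at most $2^{0.47n}$. For each nonzero such vector $\delta$, the vector $\delta A$ is uniform modulo 2. The probability that one of these images has fewer than $2w$ ones or fewer than $2w$ zeros is therefore at most $2V^2/2^n<1/4$.

Fix an $A$ that is invertible modulo 2 and has no such image. For each integer vector $\delta$ under consideration, $\delta A$ has at least $2w$ even and $2w$ odd entries, as required.

(b) Modulo $p$, $A$ is a Cauchy matrix, so it is invertible. For any integer $\tau$, the rational function $\sum_a\delta_a/(a+X)-\tau$ over $\mathbb F_p$ has a pole and is thus nonzero. Its numerator has degree less than $2w$, where $w=\lfloor n/4\rfloor$. Hence at least $n-2w\ge2w$ entries of $\delta A$ differ from $\tau$. $\square$

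Let $e_{l,b}$, for $0\le l\le L$ and $0\le b\le n$, be the standard basis of $\mathbb Z^{(L+1)\times(n+1)}$. We call the elements $c$ of this lattice *degrees*, and write $c_l$ for row $l$ of $c$. Set

$$
\deg y_b=e_{0,b},\qquad
\deg x_{l,0}=e_{l,0}-K\sum_{b=0}^n e_{l-1,b},\qquad
\deg x^\pm_{l,a}=e_{l,a}-\sum_{b=0}^n(K\pm A_{ab})\,e_{l-1,b},
$$

and extend additively to monomials. A polynomial is *homogeneous* if all its monomials have the same degree in this sense.

A *sign pattern* is an array $v\in\{+1,-1\}^{L\times n}$, with rows $v_1,\dots,v_L$. It selects from each pair $x^+_{l,a},x^-_{l,a}$ the variable with sign $v_{l,a}$, and rejects the other. A monomial is *$v$-pure* if it contains no rejected variable.

**Lemma 2.** *(a) The polynomial $f$ is homogeneous of degree $e_{L,0}$ and contains a $v$-pure monomial for every $v$.*

*(b) If the output of a network is homogeneous, then so is every node with a path to the output.*

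*Proof.* (a) By induction on $l$ in (1), each $g_{l,a}$ with $0\le a\le n$ is homogeneous of degree $e_{l,a}$ and contains a $v$-pure monomial.

(b) All nodes compute nonzero polynomials with positive coefficients, so nothing cancels. Suppose a node contains two monomials of different degrees. A sum fed by this node contains both. A product fed by it contains both, multiplied by a common monomial from the remaining factors. Inhomogeneity would thus propagate to the output. $\square$

For $m=(m_0,\dots,m_n)\in\mathbb Z^{n+1}$ and $\sigma\in\{+1,-1\}^n$, define $T(m,\sigma)\in\mathbb Z^{n+1}$ by

$$T(m,\sigma)_b=K\sum_{a=0}^n m_a+\sum_{a=1}^n\sigma_am_aA_{ab}.$$

The *loads* of a degree $c$ under a sign pattern $v$ are the vectors

$$
m_L(c,v)=c_L,\qquad m_{l-1}(c,v)=c_{l-1}+T\big(m_l(c,v),v_l\big)\quad(1\le l\le L). \tag{2}
$$

The load $m_l(c,v)$ is linear in $c$, and depends on $v$ only through $v_{l+1},\dots,v_L$.

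Loads have a concrete meaning. Take a $v$-pure monomial of degree $c$. At level $l\ge1$, list its exponents of $x_{l,0}$ and of the $n$ selected variables. At level 0, list its exponents of $y_0,\dots,y_n$. By the definition of the degree, these lists satisfy (2), so they are the loads of $c$.

A vector in $\mathbb Z^{n+1}$ is *narrow* if fewer than $w$ of its entries $1,\dots,n$ are nonzero, and *wide* otherwise. Given $v$, a degree is *admissible* if all its loads are nonnegative. It is *pinched at level $p$*, where $1\le p\le L$, if its loads at levels $p$ and $p-1$ are both narrow.

**Lemma 3.** *Let $m,m'\in\mathbb Z^{n+1}$ be nonnegative, and let $\sigma,\sigma'\in\{+1,-1\}^n$. Suppose that one of the following holds:*

*(a) $T(m,\sigma)=T(m',\sigma')$;*

*(b) $m$ and $m'$ are narrow, and $T(m,\sigma)$ and $T(m',\sigma')$ differ in fewer than $2w$ of the entries $1,\dots,n$.*

*Then $m=m'$, and $\sigma_a=\sigma'_a$ for every $a\ge1$ with $m_a\ne0$.*

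*Proof.* Put $\tau=K\sum_{a=0}^n(m_a-m'_a)$ and $\delta_a=\sigma_am_a-\sigma'_am'_a$ for $1\le a\le n$. The difference $T(m,\sigma)-T(m',\sigma')$ equals $\tau$ in entry 0 and $\tau+(\delta A)_b$ in entry $b\ge1$.

In case (a), entry 0 gives $\tau=0$, and invertibility of $A$ gives $\delta=0$. In case (b), $\delta$ has fewer than $2w$ nonzero entries, so the spreading property gives $\delta=0$. Then $\tau=0$ because $n\ge2w$.

In both cases $\sigma_am_a=\sigma'_am'_a$ for $a\ge1$. Nonnegativity yields $m_a=m'_a$ and the claim about signs. Finally, $\tau=0$ yields $m_0=m'_0$. $\square$

**Lemma 4.** *(a) Suppose that $c$ is admissible and pinched at level $p$ under both $v$ and $v'$. Then for all $l\ge p$ we have $m_l(c,v)=m_l(c,v')$, and $v_{l,a}=v'_{l,a}$ whenever entry $a\ge1$ of this load is nonzero.*

*(b) The degree $e_{L,0}$ is not pinched at any level, under any $v$.*

*Proof.* (a) The two loads at level $p-1$ are narrow, so they differ in fewer than $2w$ of the entries $1,\dots,n$. By (2) and Lemma 3(b), the claim holds for $l=p$. If it holds for $l<L$, then (2) and Lemma 3(a) give it for $l+1$.

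(b) Here $m_L=(1,0,\dots,0)$ and $m_{l-1}=T(m_l,v_l)$. Since $K\ge|A_{ab}|$, induction shows that all loads are nonnegative with a positive entry 0. If $m_p$ and $m_{p-1}$ were both narrow, Lemma 3(b) with $m'=0$ would give $m_p=0$, a contradiction. $\square$

The next lemma is the central step. In its application, $c$ is the degree of a product unit and the $c^i$ are the degrees of its inputs. The bound does not depend on their number.

**Lemma 5.** *Let $c=c^1+\dots+c^r$ be degrees, and let $t,j\ge1$ be integers with $t+j\le L$. For a uniformly random sign pattern, let $E$ be the event that*

- *each $c^i$ is admissible and is pinched at some level at most $t$, and*
- *$c$ is not pinched at any level at most $t+j$.*

*Then $\Pr(E)\le\eta^{\,j}$, where $\eta=2^{1-w/4}$.*

*Proof.* Note that $\eta\le1$, and put $\varepsilon=2^{-w/2}=\eta^2/4$. Fixing $v_{l+1},\dots,v_L$ determines all loads at level $l$. Let $q(l)$ be the largest conditional probability of $E$ over all ways of fixing these rows. Let $q_1(l)$ be the largest over those that make the load of some $c^i$ wide at level $l$. Let $q_2(l)$ be the largest over those that make the load of $c$ wide at level $l$. An empty maximum is zero. We prove three inequalities.

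First,

$$q_1(l)\le\sum_{k=2}^{l}\varepsilon^k\,q(l-k)\qquad\text{for }l\ge t-1. \tag{3}$$

Fix the rows above $l$, and an index $i$ whose load at level $l$ is wide. On $E$, the degree $c^i$ is pinched at some level at most $t\le l+1$. This level cannot be $l$ or $l+1$. So there is a highest level $p\in\{1,\dots,l-1\}$ at which $c^i$ is pinched.

Consider the patterns in $E$ that extend the fixed rows and have a given value of $p$, and put $k=l-p+1$. By Lemma 4(a), they all give $c^i$ the same loads at levels $l,l-1,\dots,p$, and they have the same signs on the supports of these loads. The first of these $k$ loads is wide, and by the choice of $p$ no two consecutive ones are narrow. At least $k/2$ of them are therefore wide. Thus at least $wk/2$ signs in rows $l,\dots,p$ must take prescribed values, which has probability at most $\varepsilon^k$. Once these rows are fixed, $E$ has probability at most $q(p-1)=q(l-k)$. Summing over $p$ proves (3).

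Second,

$$q_2(l)\le\max\{\,q_1(l),\ \varepsilon^2q(l-1)+q_1(l-1)\,\}\qquad\text{for }l\ge t. \tag{4}$$

Fix the rows above $l$ so that the load of $c$ at level $l$ is wide. If some $c^i$ has a wide load there, the first term applies. If one of these loads has a negative entry, $E$ is impossible. So assume they are all narrow and nonnegative.

Consider the values of $v_l$ for which all the $c^i$ also have narrow loads at level $l-1$. By Lemma 3(b), any two such values agree on the support of every $m_l(c^i,v)$ in $\{1,\dots,n\}$. By linearity these supports cover that of $m_l(c,v)$, which has at least $w$ elements. Such values therefore have total probability at most $2^{-w}=\varepsilon^2$. Every other value of $v_l$ gives some $c^i$ a wide load at level $l-1$. This proves (4).

Third,

$$q(l)\le\max\{q_2(l),\,q_2(l-1)\}\qquad\text{for }t<l\le t+j. \tag{5}$$

Indeed, if the load of $c$ at level $l$ is narrow, then $E$ requires its load at level $l-1$ to be wide.

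We now show by induction that $q(l)\le\eta^{l-t}$ for $0\le l\le t+j$. This is trivial for $l\le t$. Let $l>t$. For $l'\in\{l-2,l-1,l\}$, inequality (3) and the induction hypothesis give

$$q_1(l')\le\eta^{l'-t}\sum_{k\ge2}(\eta/4)^k\le\frac{\eta^{l'-t+2}}{12}.$$

For $l'\in\{l-1,l\}$, inequality (4) then gives

$$q_2(l')\le\max\left\{\frac{\eta^{l'-t+2}}{12},\ \frac{\eta^{l'-t+3}}{16}+\frac{\eta^{l'-t+1}}{12}\right\}\le\eta^{l'-t+1}.$$

By (5), $q(l)\le\eta^{l-t}$. Finally, $\Pr(E)\le q(t+j)\le\eta^j$. $\square$

**Proposition 1.** *Let $h$ be homogeneous of degree $e_{L,0}$ and contain a $v$-pure monomial for every $v$. For $1\le\Delta<L$, every network of product depth at most $\Delta$ computing $h$ has at least*

$$2^{(w/4-1)\lfloor(L-1)/\Delta\rfloor}$$

*product units.*

*Proof.* Put $j=\lfloor(L-1)/\Delta\rfloor\ge1$, and delete the nodes with no path to the output. By Lemma 2(b), every node has a degree. A sum has the same degree as each of its inputs. The degree of a product is the sum of the degrees of its inputs, counted with repetition.

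To each product unit, of product depth $d$ say, attach the event of Lemma 5 for the degrees of its inputs, with $t=1+(d-1)j$. This is allowed because $t+j\le1+\Delta j\le L$. Suppose there are fewer than $\eta^{-j}$ product units. Then some pattern $v$ avoids all these events.

Call a node *active* if its polynomial contains a $v$-pure monomial. The degree of an active node is admissible, since its loads are the exponents of that monomial. We claim that the degree of an active node of product depth $d$ is pinched at some level at most $1+dj$. The proof is by induction along the network.

- An active source is a variable or a constant. Each of its loads has at most one nonzero entry, so its degree is pinched at level 1.
- An active sum has an active input with the same degree and no larger product depth.
- All inputs of an active product are active and have product depth at most $d-1$. Their degrees are admissible, and each is pinched at some level at most $1+(d-1)j$. Since $v$ avoids the event attached to the product, its degree is pinched at some level at most $1+dj$.

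The output is active, so $e_{L,0}$ is pinched at some level. This contradicts Lemma 4(b). $\square$

**Lemma 6.** *Let $h$ be computed by a network. Suppose that either*

*(a) $h$ approximates $f$ within a constant factor, or*

*(b) $h=f$ on $\{0,1,2,4,\dots,2^{4K}\}^N$.*

*Then, after some connections are deleted if necessary, the network computes a polynomial satisfying the hypotheses of Proposition 1.*

*Proof.* A *weighting* $\xi$ assigns a real number to each variable and is extended additively to monomials. For a polynomial $P$, let $\xi(P)$ be the least weight of its monomials. Each coordinate $\gamma$ of $\deg$ is a weighting that is constant on the monomials of $f$.

(a) For a nonnegative weighting $\xi$, substitute $s^{\xi(z)}$ for each variable $z$ and let $s\to0^+$. Since the coefficients are positive and $f/C\le h\le Cf$, we get

$$\xi(h)=\xi(f). \tag{6}$$

Let $\omega(u)=\sum_{l,b}R^l(\deg u)_{l,b}$, with $R=2K(n+1)+1$. This weighting is strictly positive on every variable and constant on the monomials of $f$. Let $h'$ be the sum of the terms of $h$ of least $\omega$-weight. That weight is $\omega(f)$ by (6). Since nothing cancels, the network computes $h'$ once each sum keeps only those inputs $P$ for which $\omega(P)$ is least.

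Let $u$ be a monomial of $h'$ and $\gamma$ a coordinate of $\deg$. For small $\theta>0$ both weightings $\omega\pm\theta\gamma$ are nonnegative, so (6) gives

$$\omega(u)\pm\theta\gamma(u)\ge\omega(f)\pm\theta\gamma(f).$$

As $\omega(u)=\omega(f)$, we have $\gamma(u)=\gamma(f)$. Thus $h'$ is homogeneous of degree $e_{L,0}$.

Given $v$, let $\rho$ assign weight 1 to the rejected variables and 0 to the others. By (6) and Lemma 2(a), $h$ has a monomial $u$ with $\omega(u)+\rho(u)=\omega(f)$. Since $\omega(u)\ge\omega(f)$ and $\rho(u)\ge0$, this monomial is $v$-pure and belongs to $h'$.

(b) A coordinate $\gamma$ of $\deg$ takes integer values between $-2K$ and 1 on the variables. For $s\in\{-1,0,1\}$, the point with coordinates $2^{2K+s\gamma(z)}$ therefore lies in the given grid. Let $\alpha_u>0$ be the value of the term of $h$ with monomial $u$ at the point $s=0$. Equality of $h$ and $f$ at the three points gives

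$$\sum_u\alpha_u2^{s\gamma(u)}=2^{s\gamma(f)}\sum_u\alpha_u\qquad(s=\pm1).$$

Consequently,

$$\sum_u\alpha_u\left(2^{\gamma(u)-\gamma(f)}+2^{\gamma(f)-\gamma(u)}-2\right)=0.$$

Each summand is nonnegative and vanishes only if $\gamma(u)=\gamma(f)$. So $h$ is homogeneous of degree $e_{L,0}$.

Given $v$, set the rejected variables to 0 and the others to 1. At this point $h=f>0$, so $h$ contains a $v$-pure monomial. $\square$

**Corollary 1.** *For all $n\ge500$ and $L\ge2$ there is a function $f\in\mathcal H$ with the following properties.*

1. *It is computed by a network of product depth $L$ and size $U=(3n+1)(L-1)+1$, with at most two connections between any two nodes.*
2. *For every $1\le\Delta<L$, a network of product depth at most $\Delta$ that computes $f$ has size at least*
$$2^{\frac{n}{100}\left\lfloor\frac{L-1}{\Delta}\right\rfloor}\ \ge\ 2^{U/(800\Delta)}.$$
3. *The same bound holds for networks that approximate $f$ within a constant factor, and for networks that agree with $f$ on $\{0,1,2,4,8,16\}^N$.*

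*Proof.* Take $A$ from Lemma 1(a) and $K=1$. Then $w/4-1\ge n/80-5/4\ge n/100$. Apply Lemma 2(a), Lemma 6 and Proposition 1. The displayed inequality follows from $U\le4n(L-1)$ and $\lfloor z\rfloor\ge z/2$ for $z\ge1$. $\square$

For the converse we apply the distributive law at the thinnest layer, a standard device (see [2] for formulas).

**Proposition 2.** *Consider a network of size $U$ and product depth $\Delta+1\ge2$, with at most $\mu$ connections between any two nodes. Its output is computed exactly by a network of product depth at most $\Delta$ and size at most $2U+U\,2^{(\mu+1)U/\Delta}$.*

*Proof.* For some $d\in\{1,\dots,\Delta\}$, the number $r$ of units of product depth $d$ is at most $U/\Delta$. Each sum among them is a nonnegative combination of the products among them and of nodes of product depth less than $d$. Collect the latter part, if there is one, in a new sum unit. Every unit of product depth $d$ is now a linear form in a common set of at most $r$ symbols, namely these products and the new sums.

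A product of product depth $d+1$ multiplies at most $\mu r$ such forms with some nodes of product depth less than $d$. Its expansion has at most $\binom{r+\mu r}{r}\le2^{(\mu+1)r}$ terms. After each product symbol is replaced by its inputs, every term is a product of nodes of product depth less than $d$.

Replace each product of product depth $d+1$ by the weighted sum of its terms. This lowers every product depth greater than $d$ by at least one, and the size bound follows. $\square$

### 3.3 Discussion

Take $L=\Delta+1$ in Corollary 1. The deep network has $O(n)$ units per layer, and removing one product layer requires $2^{n/100}$ units, however many layers remain. Proposition 2 shows that no network with boundedly many repeated connections has a gap of higher order in the exponent. **Among such networks of $U$ units, the worst-case cost of going from product depth $\Delta+1$ to $\Delta$ is $2^{\Theta(U/\Delta)}$, up to a factor $O(U)$. This cost is superpolynomial exactly when $\Delta=o(U/\log U)$.**

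Part 3 of Corollary 1 addresses both questions of [5], on approximation and on discrete inputs, in the model in which they were asked.

We use relative error because uniform additive error gives no comparable gap. For a polynomial $f$ with positive coefficients, $f(x)/f(1,\dots,1)$ is the expectation of a random monomial $x^u$. On $(0,1]^N$ this expectation equals $\int_0^1\Pr(x^u>s)\,ds$, and the events $x^u>s$ are half-spaces in the exponent vector $u$. By uniform convergence for half-spaces [23], an average of $\mathrm{poly}(N,1/\epsilon)$ sampled monomials approximates it everywhere within $\epsilon$.

## 4 The family $\mathcal B$

Like those of the family $\mathcal G$ in [5], the networks of Corollary 1 have on the order of $n^2$ connections per layer. The networks of $\mathcal F$ have only binary units. We now obtain the bound $2^{\Omega(U/\Delta)}$ with binary units as well, at the price of a logarithmic factor in the depth of the deep network.

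### 4.1 Definition

We use two results from coding theory. There is a constant $0<\beta\le1$ for which the following hold.

- For all large $k$, there is a linear map $\mathbb F_2^{8k}\to\mathbb F_2^k$ whose matrix has $O(k)$ nonzero entries and whose kernel contains no nonzero vector of weight at most $\beta k$. This is the parity-check map of a good low-density code [9, 20].
- For infinitely many $k$, there is a linear map $\mathbb F_2^k\to\mathbb F_2^{4k}$ that sends every nonzero vector to a vector of weight at least $\beta k$, and is computed by $O(k)$ two-input XOR gates in depth $O(\log k)$ [21].

Take a large $k$ for which both maps exist, and put $n=8k$. Compose the two maps and append $4k$ zero outputs. The result is an XOR circuit with $n$ inputs, $n$ outputs, size $O(n)$ and depth $O(\log n)$.

Let $B_{ab}$ be the number of paths from input $a$ to output $b$, so that the circuit computes $\delta\mapsto\delta B$ modulo 2. The family $\mathcal B$ consists of the functions $g_{L,0}$ defined by (1) with $A=I+2B$, and with the value of $K$ given by Lemma 8 below.

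### 4.2 Theoretical results

The lower bound is Corollary 2. It requires two facts:

1. The matrix $A$ is spreading, so that $\mathcal B\subset\mathcal H$ (Lemma 7).
2. Each stage of (1) can be built from $O(n)$ binary units (Lemma 8).

Proposition 3 then gives a matching upper bound.

**Lemma 7.** *The matrix $A=I+2B$ is $w$-spreading for $w=\lfloor\beta k/4\rfloor$.*

*Proof.* Its determinant is odd, so it is invertible. Let $\delta\ne0$ have fewer than $2w$ nonzero entries, with greatest common divisor one. By the properties of the two codes, $\delta B$ has at least $\beta k\ge4w$ odd entries. It also has at least $4k\ge4w$ zero entries.

Outside the support of $\delta$ we have $\delta A=2\delta B$. So $\delta A$ has at least $2w$ nonzero entries and at least $2w$ zero entries. $\square$

**Lemma 8.** *For some integer $K=n^{O(1)}$ with $K\ge\max_{a,b}A_{ab}$, one stage of (1) is computed by $O(n)$ binary units in depth $O(\log n)$.*

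*Proof.* By inserting identity nodes, a circuit of fan-in two, size $S$ and depth $D$ with $n$ outputs can be given fan-out at most two, with size $O(S+n)$ and depth $O(D+\log n)$ [10]. This preserves the path counts $B_{ab}$.

Apply this to the XOR circuit, reverse all edges, and let each node add its predecessors over the integers. The reversed circuit computes $z\mapsto Bz$. Discard nodes computing zero, contract nodes with one predecessor, and use two more additions per row. We obtain a circuit of $O(n)$ two-input additions and depth $D_0=O(\log n)$ that computes $z\mapsto Az$. The coefficients of a node of depth $d$ are nonnegative and sum to at most $2^d$. Set $K=2^{D_0}$.

Write $g_b=g_{l-1,b}$ and $\Pi=\prod_{b=0}^ng_b$. For each node of depth $d$ computing $\sum_b\lambda_bz_b$, with $\lambda_0=0$, we construct the two products

$$P^\pm=\prod_{b=0}^n g_b^{\,2^d\pm\lambda_b}.$$

For the input node $z_b$, these are $\Pi g_b$ and $\prod_{b'\ne b}g_{b'}$. All of them are obtained with $O(n)$ binary products in depth $O(\log n)$. To see this, place the $g_b$ at the leaves of a balanced tree. An upward pass computes the product inside each subtree, and a downward pass computes the product outside it.

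For a node of depth $d$ that adds nodes of depths $d_1$ and $d_2$, with products $P_1^\pm$ and $P_2^\pm$, take

$$P^\pm=P_1^\pm\,P_2^\pm\,\Pi^{\,2^d-2^{d_1}-2^{d_2}}.$$

At output $a$, of depth $d$, multiply $P^\pm$ by $x^\pm_{l,a}\Pi^{K-2^d}$ and add the two results. This gives $g_{l,a}$, while $g_{l,0}=x_{l,0}\Pi^K$.

Only $O(\log^3n)$ distinct powers of $\Pi$ occur, all with exponents between 0 and $K$. Each takes $O(\log n)$ binary products by repeated squaring, and they can be prepared in parallel. The size and depth bounds follow. $\square$

**Corollary 2.** *There is a constant $\kappa>0$ such that, for infinitely many $n$ and all $L\ge2$, some $f\in\mathcal B$ with $N=\Theta(nL)$ inputs is computed by $O(N)$ binary units in depth $O(L\log n)$ and has the following property. For every $1\le\Delta<L$, a network of product depth at most $\Delta$ that computes $f$, or approximates it within a constant factor, has at least $2^{\kappa N/\Delta}$ units.*

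*Proof.* Lemma 8 gives the deep network. By Lemma 7 we have $w=\Omega(n)$, so Lemma 6(a) and Proposition 1 give the lower bound. $\square$

The upper bound cuts a computation into consecutive segments, as in classical parallel simulations such as [7].

**Proposition 3.** *Consider a network of size $U$ and any depth, with $S$ sum units, each having two inputs. For every $\Delta\ge1$, its output is approximated within a constant factor by a network of product depth at most $\Delta$ and size at most $U(2^{\lceil S/\Delta\rceil}+1)$.*

*Proof.* Replace every weighted sum by the maximum of its two inputs, and let $\hat u$ be the resulting value of node $u$. By induction, $u/\hat u$ lies between two positive constants on the positive orthant.

Cut a topological order of the units into at most $\Delta$ segments, each with at most $\lceil S/\Delta\rceil$ sums. Selecting one input for every sum of a segment turns each unit $u$ of that segment into a monomial in the sources and the values $\hat u'$ of earlier segments. Every selection gives a value at most $\hat u$. At any given point, selecting a larger input at each sum gives exactly $\hat u$. Hence $\hat u$ is the maximum of at most $2^{\lceil S/\Delta\rceil}$ such monomials.

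In the new network, represent $u$ by the sum of these monomials, evaluated on the representatives of earlier units. By induction over the segments, each representative is within a constant factor of $\hat u$, and thus of $u$. Each segment adds at most one to the product depth. $\square$

### 4.3 Discussion

Fix $\Delta$ and take $L=\Delta+1$ in Corollary 2. The deep network then has the same resources as those of the family $\mathcal F$, up to constant factors. **For every fixed $\Delta$, some network with $N$ inputs, $O(N)$ binary units and depth $O(\log N)$ requires $2^{\Omega(N)}$ units at product depth $\Delta$.** The corresponding statement in [5] gives $2^{\sqrt N-1}$ units, against one hidden layer.

Proposition 3 applies to both of our families, since their sums are binary. For the functions of Corollaries 1 and 2, the least size needed for approximation at product depth $\Delta$ is therefore $2^{\Theta(U/\Delta)}$, up to a factor $O(U)$, simultaneously for all $\Delta<L$. No network with binary sums has a worse trade-off, apart from the constant in the exponent. The approximation factor in Proposition 3 can be very large, so we do not claim a matching upper bound for exact computation when many layers are removed.

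## 5 Conclusion

We have shown that reducing a positive sum-product network of $U$ units to product depth $\Delta$ can require $2^{\Omega(U/\Delta)}$ units, even when only one layer is removed. The exponent is optimal for exact removal of a layer from networks with boundedly many repeated connections, and for approximation at any depth of networks with binary sums. The early saturation of the benefit of depth in multilinear networks thus does not extend to general positive networks, where individual layers matter up to almost linear depth.

Several questions remain. Our proof uses positivity to assign a degree to every unit, and does not extend to negative weights. The discrete result uses six input values, and we do not know whether two suffice. Finally, each stage of our networks receives fresh variables. It would be interesting to obtain the same trade-off with a number of inputs that does not grow with the depth.
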